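# Self-Fulfilling Estimates for Equilibrium Planning in Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a simulator, one can play an $\varepsilon$-Nash equilibrium of a stochastic game at a cost that does not depend on the number of states. The known method for general-sum games, sparse sampling, needs about $\varepsilon^{-2H}$ simulator calls at horizon $H$, and quasi-polynomially many under discounting. The multilevel methods that improve on it for a single agent rely on a Lipschitz property that equilibria lack. We give a planner that uses $\varepsilon^{-2}\,\mathrm{polylog}(1/\varepsilon)$ calls for every fixed horizon and $\mathrm{poly}(1/\varepsilon)$ calls for every fixed discount factor. It commits to rough estimates of the continuation payoffs, then reweights its own later choices so that those estimates come true. We also prove that sparse sampling is optimal among planners without memory, and that requiring equilibrium after every history forces a cost of at least order $\varepsilon^{-H}$.

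## 1 Introduction

Simulators make it possible to act well in environments too large to tabulate. They can be used to choose near-optimal actions in a Markov decision process, or MDP (Kearns, Mansour and Ng, 2002), and to guide self-interested players along an approximate Nash equilibrium (Kearns, Mansour and Singh, 2000). The basic method for both tasks is sparse sampling: draw about $\varepsilon^{-2}$ successors for each action, and repeat at each successor. Over $H$ periods this costs about $\varepsilon^{-2H}$ calls. Under discounting the relevant horizon grows like $\log(1/\varepsilon)$, so the cost is not polynomial.

For a single agent this growth is avoidable. Multilevel Monte Carlo combines many coarse estimates with a few precise ones and achieves polynomial cost (Beck et al., 2023). It works because a small error in the action values causes a small error in their maximum. In a general-sum game, a small error can change the equilibrium payoffs by a constant. To our knowledge, it has remained open whether sparse sampling can be substantially improved for these games.

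We answer this question. An informal example shows both the difficulty and the way around it. Suppose that in the second of two periods, player 2 chooses between actions whose mean rewards to her differ by $\pm g$, with a sign that depends on the state. Her choice changes the payoff of player 1 by one unit. The continuation payoff of player 1 is then the fraction of successor states with a positive sign. Estimating it to accuracy $\varepsilon$ takes $\varepsilon^{-2}$ successors and $g^{-2}$ calls at each. When $g$ is a little larger than $\varepsilon$, this is the full cost of sparse sampling.

However, player 2 loses only $g$ when she takes the worse action. The planner can therefore shift the fraction by about $\varepsilon/g$ without upsetting the equilibrium. It could estimate the fraction only to that accuracy, at cost $(g/\varepsilon)^2g^{-2}=\varepsilon^{-2}$, and afterwards adjust the behavior of player 2 to agree with the estimate.

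We turn this observation into a planner for arbitrary games. The planner remembers its estimates from one period to the next, and it may abandon them on histories of small probability. Both features are necessary. The table gives the number of calls per period as $\varepsilon\to0$, with the players and action sets fixed.

| Class of planners | Fixed horizon $H$ | Fixed discount $\gamma<1$ |
|---|---|---|
| Without memory (Theorem 5) | $\Theta(\varepsilon^{-2H})$ | $\exp\big((1+o(1))\frac{\log^2(1/\varepsilon)}{\log(1/\gamma)}\big)$ |
| Equilibrium after every history (Theorem 6) | $\Omega(\varepsilon^{-H})$ | no finite bound |
| Unrestricted (Theorem 3, Corollary 4) | $\varepsilon^{-2}\,\mathrm{polylog}(1/\varepsilon)$ | $\mathrm{poly}(1/\varepsilon)$ |

Section 4 reviews related work. Proofs are in the appendix.

## 2 Equilibrium Planning with a Simulator

A game has $n\ge2$ players with finite action sets, $K\ge2$ joint actions, and a countable state space. In period $t=0,\dots,H-1$, the players at state $s_t$ simultaneously choose a joint action $a_t$. A reward vector $r_t\in[0,1]^n$ and a state $s_{t+1}$ are then drawn from an unknown law that depends on $(s_t,a_t)$. States, actions and rewards are public. The vector of payoffs from period $t$ on is
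$$G_t=\sum_{u=t}^{H-1}\gamma^{u-t}r_u,\qquad \gamma\in(0,1].$$
We allow $H=\infty$ when $\gamma<1$. An MDP is the case in which only one player has a choice.

A simulator call at $(s,a)$ returns an independent draw of the reward vector and next state. At the start of each period, a *planner of cost $N$* makes at most $N$ calls and announces a profile $x_t$ of mixed actions, one per player. As in Kearns, Mansour and Singh (2000), one copy of the planner serves all players. Its coin flips and simulator outputs become public as they occur. It thus provides public randomization but sends no private messages. We write $\mathcal F_t$ for the public information when $x_t$ is announced.

A player follows the planner by drawing her action independently from her component of $x_t$. A deviation is any other rule based on $\mathcal F_t$. The planner is *$\varepsilon$-Nash* if, in every game and from every initial state, no unilateral deviation raises the deviator's expected $G_0$ by more than $\varepsilon$.

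Our construction has three steps. We first define trimmed means that a fresh sample can reproduce exactly after slight reweighting. We then use them in a multilevel estimate of continuation payoffs. Finally, we turn the weights into probabilities for the planner's next choice. Until Corollary 4, $H$ is finite and $\varepsilon\le1$. Every choice from a nonempty compact set is made lexicographically.

### 2.1 Trimmed means that can be matched

For laws $P,P'$ of a vector $\Delta\in[-H,H]^n$, let $\operatorname{dist}(P,P')$ be the largest difference between the probabilities they give to an open halfspace. For $\lambda\in\mathbb R^n$, define
$$T_{\eta,\eta'}(P,\lambda)=\int_0^\infty\big(P(\lambda\cdot\Delta>u)-\eta\big)_+\,du-\int_0^\infty\big(P(\lambda\cdot\Delta<-u)-\eta'\big)_+\,du .$$
This is the mean of $\lambda\cdot\Delta$ after setting to zero a mass $\eta$ of its most positive values and a mass $\eta'$ of its most negative values. For $\alpha>0$ and $c=0,\dots,4$, let
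$$\mathcal T_c(P,\alpha)=\big\{\mu\in[-H,H]^n:\ \lambda\cdot\mu\le T_{(5-c)\alpha,\,(5n+c)\alpha}(P,\lambda)\ \text{ for all }\lambda\big\}.$$
We write $\operatorname{avg}$ for an average over a sample.

**Proposition 1.**

*(a) If $P$ is an empirical law, then $\mathcal T_0(P,\alpha)$ is nonempty.*

*(b) If $\operatorname{dist}(P,P')\le\alpha$ and $c\le3$, then $\mathcal T_c(P,\alpha)\subseteq\mathcal T_{c+1}(P',\alpha)$.*

*(c) Let $P$ be the empirical law of $\Delta_1,\dots,\Delta_m$, let $\mu\in\mathcal T_4(P,\alpha)$, and let $e_\ell\in[0,1]$ satisfy $\operatorname{avg}(1-e_\ell)\le\alpha$. Then there are weights $0\le f_\ell\le e_\ell$ with*
$$\operatorname{avg}f_\ell\Delta_\ell=\mu,\qquad \operatorname{avg}(1-f_\ell)\le5(n+1)\alpha .$$

The equality in (c) is exact even when $\mu$ comes from a sample of constant size. Sampling error appears only in the amount of weight that is removed.

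### 2.2 Multilevel plans

Fix $\kappa\in(0,1]$. With $C_0$ the universal constant from Appendix A, set
$$B=20(n+1),\quad \alpha_k=B^{-k-2},\quad \delta_k=\frac{\alpha_k}8,\quad m_k(\delta)=\Big\lceil C_0\,\frac{n+\log(2^{k+1}K/\delta)}{\alpha_k^2}\Big\rceil .$$
Let $\beta=B/(1+\kappa)$, let $L$ be the least integer with
$$\beta^L\ge(4H/\varepsilon)(2/\kappa)^H,\tag{1}$$
and let $\zeta=B^{-4L}$. Then $\zeta\le\delta_k$ for all $k<L$.

A *plan* for period $t$ and state $s$ has a precision level $j\ge1$. It specifies a mixed profile $x$ and a promised payoff vector $v\in[0,H-t]^n$. Plans are produced by a recursive procedure $\mathrm{Draft}(t,s,j,\delta)$, where $\delta$ is a failure probability. At $t=H$, it makes no calls and returns an empty plan with $v=0$.

For $t<H$ and a joint action $a$, consider the following experiment. Draw $(r,s')$ from the simulator at $(s,a)$. For $0\le k<j$, let $v_k$ be the promise of an independent run of $\mathrm{Draft}(t+1,s',j-k,\delta_k)$, and put
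$$y_k=r+\gamma v_k,\qquad y_j=0,\qquad \Delta_k=y_k-y_{k+1}.$$
Let $P_{a,k}$ be the law of $\Delta_k$. It depends on $(t,s,j)$ but not on $\delta$. Sampling from it takes one call and at most two recursive drafts.

**Draft$(t,s,j,\delta)$.**

1. For each $a$ and each $k<j$, draw $m_k(\delta)$ samples from $P_{a,k}$, with empirical law $\hat P_{a,k}$. Choose $\mu_{a,k}\in\mathcal T_0(\hat P_{a,k},\alpha_k)$.
2. Let $q_a$ be $\sum_{k<j}\mu_{a,k}$, clipped coordinatewise to $[0,H-t]$.
3. Let $x$ be a Nash equilibrium of the one-shot game with payoff vectors $(q_a)$, and let $v=\sum_a x(a)q_a$. Return $(\mu,q,x,v)$.

Call a plan *sound* if $\mu_{a,k}\in\mathcal T_3(P_{a,k},\alpha_k)$ for all $a,k$. To *audit* a plan, draw $m_k(\zeta)$ fresh samples from each $P_{a,k}$, with empirical law $\tilde P_{a,k}$. The plan passes if $\mu_{a,k}\in\mathcal T_2(\tilde P_{a,k},\alpha_k)$ for all $a,k$. Empty plans are sound and always pass. Drafts never call audits, so the higher confidence of an audit is not paid for at every depth of the recursion.

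### 2.3 Constructing the weights

The planner starts with $\mathrm{Draft}(0,s_0,L,\zeta)$ and always announces the profile of its current plan. Suppose it holds a plan at $(t,s,j)$ and the players choose $a$. After seeing the real transition, it selects its next plan as follows.

**Update.**

1. Form a list of $m_{j-1}(\zeta)$ transitions $(r_\ell,s'_\ell)$. Put the real one in a uniformly random position $\ell^*$ and simulate the others from $(s,a)$. Choose uniformly at random nested sets of positions $\ell^*\in I_0\subseteq\dots\subseteq I_{j-1}$ with $|I_k|=m_k(\zeta)$. Set $y_{j,\ell}=0$ and $f_{j,\ell}=1$.

2. For $k=j-1,\dots,0$, do the following. For each $\ell\in I_k$, run $\mathrm{Draft}(t+1,s'_\ell,j-k,\delta_k)$ and audit the result. With $v_{k,\ell}$ its promise, set $y_{k,\ell}=r_\ell+\gamma v_{k,\ell}$ and $\Delta_{k,\ell}=y_{k,\ell}-y_{k+1,\ell}$. Let $e_{k,\ell}=f_{k+1,\ell}$ if the plan passes, and $e_{k,\ell}=0$ otherwise. Without reference to $\ell^*$ or the smaller sets, choose weights such that
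$$0\le f_{k,\ell}\le e_{k,\ell},\qquad \operatorname{avg}_{I_k}f_{k,\ell}\Delta_{k,\ell}=\mu_{a,k},\qquad \operatorname{avg}_{I_k}(1-f_{k,\ell})\le B\alpha_k/4.\tag{2}$$
If there are none, declare a *breakdown* and set the weights of this and all remaining steps to zero.

3. Draw $J\in\{0,\dots,j\}$ with $\mathbb P(J\le k)=f_{k,\ell^*}$. If there was no breakdown and $J<j$, adopt the plan drafted for $\ell^*$ at step $J$. It has level $j-J$. Otherwise *quit*, and announce a fixed profile from then on.

Write $Y=y_{J,\ell^*}$. When a plan is adopted, $Y$ is the real reward plus the discounted new promise.

**Proposition 2.** *Suppose the current plan is sound. Conditionally on $\mathcal F_t$ and on the joint action $a$:*

*(a) a breakdown has probability at most $3\zeta$, and an unsound plan is adopted with probability at most $L\zeta$;*

*(b) $\|\mathbb EY-q_a\|_\infty\le3LH\zeta$;*

*(c) $\mathbb P(J\ge k,\text{ no breakdown})\le B^{-k}$ for all $k\ge1$.*

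Part (b) says that $q_a$ becomes correct, however noisy the sample behind it was. The price is an occasional drop in level, which (c) controls. Neither statement needs the differences $\Delta_k$ to be small, and this is why discontinuous equilibria cause no harm.

**Theorem 3.** *The planner above is $\varepsilon$-Nash. For a universal constant $C$, its cost satisfies*
$$N\le\big(C\,(n/\kappa)^{10}K\log K\big)^H\,\varepsilon^{-2-2\kappa}.$$
*Moreover, for any period $t_0$ and any behavior of the players before $t_0$, no unilateral deviation from $t_0$ on raises the deviator's expected $G_{t_0}$ by more than $\varepsilon$.*

By the last statement, play remains an approximate equilibrium on average even after deviations.

**Corollary 4.** *Fix $n$ and $K$. For each finite $H$, there is an $\varepsilon$-Nash planner of cost $O(\varepsilon^{-2}\log^{10H}(1/\varepsilon))$. For $H=\infty$ and each $\gamma<1$, there is one of cost $O(\varepsilon^{-p})$, where $C'$ is universal and*
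$$p=3+\frac{\log(C'n^{10}K\log K)}{\log(1/\gamma)} .$$

For the first claim, take $\kappa=1/\log(1/\varepsilon)$. For the second, take $\kappa=1/2$ and accuracy $\varepsilon/2$, and truncate at the least $H$ with $\gamma^H/(1-\gamma)\le\varepsilon/2$.

Both bounds are close to optimal. A two-armed bandit already requires order $\varepsilon^{-2}$ calls. Next, following Kearns, Mansour and Ng (2002), hide a unit reward at the end of one of the $K^h$ action sequences of a deterministic tree. A planner collects it with probability at most $(hN+1)/K^h$, and it must do so with probability at least $1/2$ if $\varepsilon\le\gamma^{h-1}/2$. No exponent below $\log K/\log(1/\gamma)$ is therefore possible. For fixed $n$ and $\gamma$, our $p$ is optimal up to a factor $1+o(1)$ as $K\to\infty$.

## 3 Planning under Stronger Requirements

Sparse sampling has two properties that our planner lacks. We now show that each one rules out the rates of Corollary 4.

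Call a planner *Markov* if it computes $x_t$ from $(t,s_t)$ alone, with fresh randomness, calling the simulator only at $s_t$ and at states returned during that computation.

**Theorem 5.** *For two players with two actions each, every Markov $\varepsilon$-Nash planner has*
$$N\ge\frac12\prod_{t=1}^{h}\Big(\frac{\gamma^t}{120\,\varepsilon}\Big)^2$$
*for every integer $1\le h\le H$ with $\gamma^h\ge120\varepsilon$. Conversely, for any $n$, $K$ and finite $H$, there is a Markov $\varepsilon$-Nash planner with*
$$N\le\prod_{t=0}^{H-1}\big(K\lceil KH^4\gamma^{2t}/\varepsilon^2\rceil+2\big).$$

For fixed $H$, both bounds have order $\varepsilon^{-2H}$. For $H=\infty$, take $h$ as large as allowed, and truncate the upper bound as in Corollary 4. Both bounds then have logarithm $(1+o(1))\log^2(1/\varepsilon)/\log(1/\gamma)$.

Call a planner *$\varepsilon$-perfect* if the following holds in every game, for every $t$ and all earlier behavior. Conditionally on the public history up to arrival at $s_t$, almost surely no unilateral deviation from $t$ on raises the deviator's expected $G_t$ by more than $\varepsilon$. Such a planner may use memory and may call the simulator at any state.

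**Theorem 6.** *Let $R=\sum_{t<H}\gamma^t$ and $\varepsilon<\gamma/(512R)$. For two players with two actions each, every $\varepsilon$-perfect planner has*
$$N\ge\frac12\Big(\frac{\gamma}{512R\varepsilon}\Big)^h$$
*for every integer $1\le h\le H$. In particular, if $H=\infty$, no such planner has finite cost.*

Both lower bounds use games in which the players move in turn.

## 4 Related literature

The closest work is Kearns, Mansour and Singh (2000), who introduced this problem for two-player games and solved it by sparse sampling. The upper bound in Theorem 5 is a variant of their algorithm.

Later advances in planning without dependence on the number of states concern single-agent and zero-sum problems. Grill, Valko and Munos (2016) give instance-dependent bounds. Grill et al. (2019) obtain polynomial cost with entropy regularization. Beck et al. (2023) obtain polynomial cost for fixed-point equations with a Lipschitz nonlinearity, including unregularized MDPs. Syed and Wang (2023) treat nested expectations of fixed depth, and Meunier, Reisinger and Zhang (2025) treat regularized MDPs with general action spaces. We share with these last three papers the multilevel telescoping of Heinrich (2001) and Giles (2008). Their analyses need estimates at adjacent levels to be close, which can fail in general-sum games.

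Carrying promised payoffs forward is the method of Abreu, Pearce and Stacchetti (1990). Equilibria can also be built from zero-sum values by threatening minmax punishment, either in games of perfect information (Thuijsman and Raghavan, 1997) or with a mediator who sends private messages (Solan and Vieille, 2002). Our planner handles simultaneous moves without private messages. For explicitly given games, Daskalakis, Golowich and Zhang (2023) show that stationary Markov coarse correlated equilibria are PPAD-hard to approximate. Our lower bounds count simulator calls and need no complexity assumption.

Proposition 1 combines directional trimming, as in Lugosi and Mendelson (2021), with the proof of the centerpoint theorem from Helly's theorem. Weights that reproduce a prescribed total are familiar from survey calibration (Deville and Särndal, 1992). Lemma 7 below is a composition bound for gap majority, of the kind studied by Ben-David and Blais (2020).

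## 5 Discussion

General-sum games can be played in approximate equilibrium with nearly as few simulator calls as MDPs, provided the planner has memory and may fail on rare histories. Our bounds count calls only. Like sparse sampling, our planner must also solve one-shot games. Several questions remain.

*What is the exact cost of perfection?* The planner in Theorem 5 is $\varepsilon$-perfect if $\gamma^{2t}$ is replaced by one in its sample sizes. The exponent for fixed $H$ thus lies between $H$ and $2H$, and we do not know its value.

*Is perfect monitoring needed?* Our update uses the joint action and the rewards. We do not know whether polynomial cost is possible when only states are public.

*Can weaker equilibria avoid the joint action space?* For coarse correlated equilibria, one might hope to replace $K$ by the sum of the players' numbers of actions while keeping the cost polynomial in $1/\varepsilon$.

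## Appendix A. Proofs for Section 2

**Overview.** We prove the two propositions, deduce the equilibrium property by telescoping, and then count calls. We use three standard facts.

- *Uniform convergence* (Shalev-Shwartz and Ben-David, 2014, Theorem 6.8, applied to halfspaces). There is a universal $C_0\ge8$ such that the empirical law $\hat P$ of $m\ge C_0(n+\log(1/\delta))/\alpha^2$ independent draws from $P$ satisfies $\operatorname{dist}(\hat P,P)\le\alpha$ with probability at least $1-\delta$.
- *Hoeffding's inequality* (Hoeffding, 1963). The average of $m$ values in $[0,1]$, sampled independently or without replacement, exceeds its mean by $u$ with probability at most $e^{-2mu^2}$.
- *Helly's theorem.* A family of compact convex sets in $\mathbb R^n$ has a common point if every $n+1$ of them do.

### A.1 Proof of Proposition 1

For numbers $z_1,\dots,z_m$ and weights $f_\ell\ge0$,
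$$\operatorname{avg}f_\ell z_\ell=\int_0^\infty\operatorname{avg}f_\ell\mathbf 1\{z_\ell>u\}\,du-\int_0^\infty\operatorname{avg}f_\ell\mathbf 1\{z_\ell<-u\}\,du.\tag{3}$$
Define the *top $\eta$-share* $g\in[0,1]^m$ of $z$ as follows. Go through the positive $z_\ell$ in decreasing order, giving each weight one until the total reaches $\eta m$. The last weight may be fractional, and all remaining weights are zero. Then $\operatorname{avg}g_\ell\le\eta$, we have $g_\ell=0$ whenever $z_\ell\le0$, and for $u>0$,
$$\operatorname{avg}(1-g_\ell)\mathbf 1\{z_\ell>u\}=\big(\operatorname{avg}\mathbf 1\{z_\ell>u\}-\eta\big)_+.\tag{4}$$

**Part (a).** By Helly's theorem, it suffices to satisfy the constraints for any $n+1$ directions $\lambda_0,\dots,\lambda_n$. Let $g^i$ be the top $5\alpha$-share of $(\lambda_i\cdot\Delta_\ell)_\ell$. Put $f_\ell=\prod_i(1-g^i_\ell)$ and $\mu=\operatorname{avg}f_\ell\Delta_\ell\in[-H,H]^n$.

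Apply (3) to $z_\ell=\lambda_i\cdot\Delta_\ell$. By (4), the first integrand is at most $(P(\lambda_i\cdot\Delta>u)-5\alpha)_+$. On negative values $g^i$ vanishes, and the other $n$ shares remove mass at most $5n\alpha$. The second integrand is therefore at least $(P(\lambda_i\cdot\Delta<-u)-5n\alpha)_+$. Hence $\lambda_i\cdot\mu\le T_{5\alpha,5n\alpha}(P,\lambda_i)$.

**Part (b).** Comparing integrands gives $T_{\eta+\alpha,\eta'}(P,\lambda)\le T_{\eta,\eta'+\alpha}(P',\lambda)$.

**Part (c).** Let $\mathcal M$ be the set of vectors $\operatorname{avg}f_\ell\Delta_\ell$ with $0\le f_\ell\le e_\ell$ and $\operatorname{avg}(1-f_\ell)\le5(n+1)\alpha$. It is compact and convex.

Given $\lambda$, let $g$ be the top $(5n+4)\alpha$-share of $(-\lambda\cdot\Delta_\ell)_\ell$, and let $f_\ell=e_\ell(1-g_\ell)$. These weights are admissible. In (3) with $z_\ell=\lambda\cdot\Delta_\ell$, the first integrand is at least $(P(\lambda\cdot\Delta>u)-\alpha)_+$. By (4), the second is at most $(P(\lambda\cdot\Delta<-u)-(5n+4)\alpha)_+$. Thus
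$$\max_{\nu\in\mathcal M}\lambda\cdot\nu\ \ge\ T_{\alpha,(5n+4)\alpha}(P,\lambda)\ \ge\ \lambda\cdot\mu .$$
No hyperplane strictly separates $\mu$ from $\mathcal M$, so $\mu\in\mathcal M$. ∎

### A.2 Proof of Proposition 2

**Drafts and audits.** By uniform convergence and a union bound over $a$ and $k$, a draft with parameter $\delta$ has $\operatorname{dist}(\hat P_{a,k},P_{a,k})\le\alpha_k$ for all $a,k$, except with probability $\delta$. The same holds for the samples of an audit, except with probability $\zeta$. Proposition 1(b), which also shows that $\mathcal T_c(P,\alpha)$ increases with $c$, gives
$$\mathbb P(\text{unsound})\le\delta,\qquad \mathbb P(\text{fails audit})\le\delta+\zeta,\qquad \mathbb P(\text{passes and is unsound})\le\zeta.\tag{5}$$

**Symmetry.** Given $\mathcal F_t$ and $a$, the real and simulated transitions are i.i.d. The update therefore has the same law as the following experiment. Draw an i.i.d. list indexed by $I_{j-1}$. After step $k\ge1$, draw $I_{k-1}$ as a uniform subset of $I_k$. After step $0$, draw $\ell^*$ uniformly from $I_0$.

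Two facts follow. The vectors $\Delta_{k,\ell}$, $\ell\in I_k$, are i.i.d. with law $P_{a,k}$. Also, given everything used in steps $j-1,\dots,k$, the position $\ell^*$ is uniform on $I_k$.

**Part (a).** At step $k$, consider three events:

1. The empirical law of $(\Delta_{k,\ell})_{\ell\in I_k}$ is farther than $\alpha_k$ from $P_{a,k}$.
2. More than a fraction $\alpha_k/2$ of the audits fail.
3. For $k<j-1$, the average of $1-f_{k+1,\ell}$ over $I_k$ exceeds its average over $I_{k+1}$ by more than $\alpha_k/4$.

Each has probability at most $2^{-k-1}\zeta$. For the first, use uniform convergence. For the second, the audit outcomes are i.i.d. with failure probability at most $\delta_k+\zeta\le\alpha_k/4$, and Hoeffding's inequality applies. For the third, use Hoeffding's inequality without replacement.

Suppose that none of these events occurs and that there was no earlier breakdown. By (2) at step $k+1$ and $B\alpha_{k+1}=\alpha_k$, we have $\operatorname{avg}_{I_k}(1-f_{k+1,\ell})\le\alpha_k/2$. For $k=j-1$ this is trivial. It follows that $\operatorname{avg}_{I_k}(1-e_{k,\ell})\le\alpha_k$. By soundness and Proposition 1(b), $\mu_{a,k}$ lies in $\mathcal T_4$ of the empirical law. Since $5(n+1)=B/4$, Proposition 1(c) supplies weights satisfying (2). Summing over $k$ bounds the breakdown probability by $3\zeta$.

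If $J=k<j$, then $f_{k,\ell^*}>0$, so the corresponding plan passed its audit. The real transition has at most $L$ candidate plans, and (5) gives the second claim.

**Part (b).** Since $y_{j,\ell^*}=0$, we have $Y=\sum_{k<j}\mathbf 1\{J\le k\}\Delta_{k,\ell^*}$. Let $E_k$ be the event of no breakdown in steps $j-1,\dots,k$. By symmetry and (2),
$$\mathbb EY=\sum_{k<j}\mathbb E\big[f_{k,\ell^*}\Delta_{k,\ell^*}\big]=\sum_{k<j}\mathbb E\big[\operatorname{avg}_{I_k}f_{k,\ell}\Delta_{k,\ell}\big]=\sum_{k<j}\mathbb P(E_k)\,\mu_{a,k}.$$
By (a), this is within $3LH\zeta$ of $\sum_k\mu_{a,k}$ in each coordinate. Because $\mathbb EY\in[0,H-t]^n$, clipping the latter vector cannot increase the distance.

**Part (c).** For $1\le k\le j$, symmetry and (2) give
$$\mathbb P(J\ge k,\text{ no breakdown})\le\mathbb E\big[(1-f_{k-1,\ell^*})\mathbf 1_{E_{k-1}}\big]\le B\alpha_{k-1}/4\le B^{-k}.$$
For $k>j$ the probability is zero. ∎

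### A.3 Proof of Theorem 3

For the analysis, let the planner also update after the last period. Let $\tau$ be the first $t\in\{0,\dots,H\}$ at which it does not hold a sound plan, with $\tau=\infty$ if there is none. Write $v_t$ for its promise in period $t$, and $J_t,Y_t$ for the results of the update that follows.

**Probability of failure.** Let the players behave arbitrarily. Set $\tilde J_t=J_t$ if $\tau>t$ and the update has no breakdown, and $\tilde J_t=0$ otherwise. By Proposition 2(c),
$$\mathbb E\big[\beta^{\tilde J_t}\mid\mathcal F_t\big]\le\sum_{k\ge0}(\beta/B)^k=\frac{1+\kappa}\kappa\le\frac2\kappa .$$
Markov's inequality and (1) give $\mathbb P(\sum_t\tilde J_t\ge L)\le\varepsilon/(4H)$.

If $\tau\le H$, then one of four things happened: the initial plan was unsound, an update of a sound plan broke down, such an update adopted an unsound plan, or $\sum_t\tilde J_t=L$. Hence
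$$\mathbb P(\tau\le H)\le\zeta+H(3+L)\zeta+\frac\varepsilon{4H}\le5LH\zeta+\frac\varepsilon{4H}.\tag{6}$$

**Equilibrium.** Fix $t_0$, the behavior before $t_0$, and a player $i$. Define
$$W=v_{t_0,i}\mathbf 1\{\tau>t_0\}+\sum_{t=t_0}^{H-1}\gamma^{t-t_0}(Y_{t,i}-v_{t,i})\mathbf 1\{\tau>t\}.$$
When $\tau>t+1$ we have $Y_t=r_t+\gamma v_{t+1}$, so the sum telescopes. If $\tau>H$, then $W=G_{t_0,i}$. If $\tau\le t_0$, then $W=0$. Otherwise
$$W=\sum_{t=t_0}^{\tau-2}\gamma^{t-t_0}r_{t,i}+\gamma^{\tau-1-t_0}Y_{\tau-1,i}\in[0,H].$$
It follows that $|\mathbb EW-\mathbb EG_{t_0,i}|\le H\,\mathbb P(\tau\le H)$.

On $\{\tau>t\}$, Proposition 2(b) shows that $\mathbb E[Y_{t,i}\mid\mathcal F_t]$ is within $3LH\zeta$ of $\mathbb E[q_{a_t,i}\mid\mathcal F_t]$. The latter equals $v_{t,i}$ if everyone follows. It is at most $v_{t,i}$ if only player $i$ deviates, because $x_t$ is a Nash equilibrium of $q$.

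The first term of $W$ has the same mean in both cases. By (6), the gain from deviating is at most
$$2\big(5LH^2\zeta+\varepsilon/4+3LH^2\zeta\big)=\varepsilon/2+16LH^2\zeta .$$
By (1), $B^L\ge8H/\varepsilon$. Also $B^L\ge L$. Thus $\zeta\le\varepsilon/(64LH^2)$, and the gain is at most $\varepsilon$.

**Cost of a draft.** For $\delta\le1/e$,
$$m_k(\delta)\le4C_0(n+\log K)(k+1)B^{2k+4}\log(1/\delta).\tag{7}$$
Let $Z=(1+\kappa)B^2$ and $D=768\,C_0K(n+\log K)B^4(\log B)/\kappa^3$. We claim that $\mathrm{Draft}(t,s,j,\delta)$ makes at most $\log(1/\delta)D^{H-t}Z^j$ calls. This is clear for $t=H$.

Suppose the claim holds for $t+1$. Since $\log(1/\delta_{k+1})\le4(k+1)\log B$, one sample from $P_{a,k}$ costs at most $12(k+1)(\log B)D^{H-t-1}Z^{j-k}$ calls. Multiply by (7), sum over $a$ and $k$, and use
$$\sum_{k\ge0}(k+1)^2(1+\kappa)^{-k}\le16/\kappa^3 .$$
This proves the claim for $t$.

**Cost of a period.** An audit costs as much as a draft with parameter $\zeta$. Step $k$ of an update, including any simulated transitions, therefore costs at most $3\log(1/\zeta)D^{H-t-1}Z^{j-k}$ calls per element of $I_k$. Summing with (7), every period costs at most $\log^2(1/\zeta)D^HZ^L$ calls. This also covers the initial draft.

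Let $X=4BH(2/\kappa)^H/\varepsilon$. The minimality of $L$ gives $\beta^L\le X$. Since $\beta\ge30>e^3$, we have $Z=\beta^2(1+\kappa)^3\le\beta^{2+\kappa}$. Since $B\le\beta^2$, we have $\log(1/\zeta)\le8\log X\le(16/\kappa)X^{\kappa/2}$. Therefore
$$N\le256\kappa^{-2}D^HX^{2+2\kappa}\le256\kappa^{-2}(4BH)^4\big(16D/\kappa^4\big)^H\varepsilon^{-2-2\kappa}.$$
The stated bound follows from $D=O(n^6\kappa^{-3}K\log K)$, $B=O(n)$ and $H^4\le16^H$. ∎

## Appendix B. Proofs for Section 3

### B.1 A guessing game

Take a complete $M$-ary tree with nodes at depths $0,\dots,h-1$, and biases $\rho_0,\dots,\rho_{h-1}\in(0,1/2]$. Each node $z$ has a hidden sign $\sigma_z$. Given the sign of a node $z$ at depth $t<h-1$, its children receive independent signs with mean $\rho_t\sigma_z$. A leaf $z$ can be sampled repeatedly, yielding independent signs $\xi$ with mean $\rho_{h-1}\sigma_z$. Each internal node also has a deterministic offset $\theta_z\in[-1,1]$.

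A state is a pair $(z,b)$, where $b\in\{\pm1\}$ records the previous move. The two players move in turn, and the action of the non-mover is ignored. In this game we write $a\in\{\pm1\}$ for the mover's action.

- The non-mover receives $(1+ba)/2$.
- At an internal node, the mover receives $\gamma(1-a\theta_z)/2$. The next state is $(c,a)$ for a uniformly random child $c$.
- At a leaf, the mover receives $\gamma(1+a\xi)/2$ for a fresh sample $\xi$. Play then enters an absorbing state with no rewards.

Each mover is thus paid for guessing the next move. The simulator reveals information about the hidden signs only through leaf samples.

**Lemma 7.** *Suppose a randomized procedure takes at most $N$ leaf samples and, for each value of the root sign, outputs that sign with probability at least $3/4$. Then $N\ge\frac12\prod_{t<h}(8\rho_t^2)^{-1}$.*

*Proof.* For laws $p_\pm$ on a finite set and $\rho\le1/2$, let $\bar p_\pm=\frac{1\pm\rho}2p_++\frac{1\mp\rho}2p_-$. Both mixtures are at least $(p_++p_-)/4$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
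$$\mathrm{KL}(\bar p_\sigma\|\bar p_{-\sigma})\le4\rho^2\sum\frac{(p_+-p_-)^2}{p_++p_-}\le8\rho^2\sum(\sqrt{p_+}-\sqrt{p_-})^2\le8\rho^2\min_{\sigma'}\mathrm{KL}(p_{\sigma'}\|p_{-\sigma'}).\tag{8}$$

Let $\chi_t=\prod_{u=t}^{h-1}8\rho_u^2$. Consider a deterministic procedure that adaptively takes a bounded number $S$ of samples below a node $z$ of depth $t$. Let $P_\sigma$ be the law of its transcript given $\sigma_z=\sigma$. We claim that
$$\mathrm{KL}(P_\sigma\|P_{-\sigma})\le\chi_t\,\mathbb E_\sigma S.\tag{9}$$
At a leaf, apply the first inequality in (8) to point masses. Each sample contributes at most $8\rho_{h-1}^2$, and the chain rule gives (9).

At an internal node, let $\omega_c$ be the part of the transcript below child $c$, and let $S_c$ be its length. Let $p_\pm(\omega_c)$ be the probability that the listed leaves yield the listed signs given $\sigma_c=\pm1$. The subtrees are independent given $\sigma_z$, so the transcript has probability $\prod_c\bar p_\sigma(\omega_c)$, with $\rho=\rho_t$. Thus
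$$\mathrm{KL}(P_\sigma\|P_{-\sigma})=\sum_c\mathbb E_\sigma\log\frac{\bar p_\sigma(\omega_c)}{\bar p_{-\sigma}(\omega_c)} .$$
Fix $c$, and condition on the entire sample sequences of all leaves outside its subtree. What remains is a deterministic procedure below $c$. By (8) and the induction hypothesis, the conditional mean of term $c$ is at most
$$8\rho_t^2\chi_{t+1}\min_{\sigma'}\mathbb E[S_c\mid\sigma_c=\sigma'],$$
where the expectations refer to that procedure. The minimum is at most the mean of $S_c$ under the mixture. Averaging and summing over $c$ proves (9).

Finally, apply (9) at the root, conditionally on the procedure's own randomness. The two joint laws of that randomness and the transcript are at total variation distance at least $1/2$. Pinsker's inequality gives $1/2\le\chi_0N$. ∎

### B.2 Proof of Theorem 5

**Equilibrium at each state.** Fix a Markov $\varepsilon$-Nash planner and put $\varepsilon_t=\varepsilon\gamma^{-t}$. Given a game and a state $s$, add a chain of $t$ new states with no rewards that leads to $s$. This does not change the planner's behavior from $(t,s)$ on. Hence no deviation from $(t,s)$ on gains more than $\varepsilon_t$ in $G_t$.

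Use the guessing game with $\rho_t=40\varepsilon_{t+1}\le1/3$ and $M\ge200/\rho_0^2$. For a node $z$ at depth $t$, let $Q_z(a)$ be the mover's expected $G_t$ if she plays $a$ and everyone follows afterwards. It does not depend on $b$. Let $A_z=Q_z(1)-Q_z(-1)$, and let $\pi_z(b)$ be her mean action under the planner. These quantities depend only on the subtree of $z$.

The mover could play the better action once and then follow. Her value at $(z,b)$ is therefore within $\varepsilon_t$ of $\max_aQ_z(a)$. In particular,
$$\sigma_zA_z\ge10\varepsilon_t\quad\Longrightarrow\quad\sigma_z\pi_z(b)\ge0.8\ \text{ for both }b.\tag{10}$$

**Choosing the offsets.** Working up from the leaves, we choose the offsets so that
$$\mathbb P(\sigma_zA_z\ge10\varepsilon_t\mid\sigma_z)\ge0.9\tag{11}$$
at every node. At a leaf, $\sigma_zA_z=\gamma\rho_{h-1}=40\varepsilon_{h-1}$, so (11) holds.

Let $z$ be internal at depth $t$, and suppose (11) holds at its children. Let $\phi_c$ be the non-mover's value at $(c,1)$ minus her value at $(c,-1)$. Then
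$$A_z=\gamma\big(\operatorname{avg}_c\phi_c-\theta_z\big).$$
Her immediate rewards contribute $(\pi_c(1)+\pi_c(-1))/2$ to $\phi_c$. If $c$ is not a leaf, she moves at the next node, where the recorded move changes her value by at most $\varepsilon_{t+2}$. The rest of $\phi_c$ therefore has magnitude at most $\gamma\varepsilon_{t+2}=\varepsilon_{t+1}\le0.01$.

Let $\phi_c^\sigma=\mathbb E[\phi_c\mid\sigma_c=\sigma]$. We have $|\phi_c|\le1.01$, and (10) and (11) give
$$\sigma\phi_c^\sigma\ge0.9\cdot0.8-0.1-0.01\ge1/2 .$$
Set $\theta_z=\operatorname{avg}_c(\phi_c^++\phi_c^-)/2$. This number lies in $[-1,1]$ and does not depend on the hidden signs.

Given $\sigma_z$, the variables $\phi_c$ are independent. So $\sigma_z(\operatorname{avg}_c\phi_c-\theta_z)$ has variance at most $1.01^2/M$, and its mean is $\rho_t\operatorname{avg}_c(\phi_c^+-\phi_c^-)/2\ge\rho_t/2$. By Chebyshev's inequality, it is at least $\rho_t/4$ with probability at least $0.9$. Since $\gamma\rho_t/4=10\varepsilon_t$, this proves (11).

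**Lower bound.** By (10) and (11), an action drawn from the first announcement equals the root sign with probability at least $0.81$. Lemma 7 applies, and $8\rho_t^2\le(120\varepsilon/\gamma^{t+1})^2$.

**Upper bound.** Let $n_t=\lceil KH^4\gamma^{2t}/\varepsilon^2\rceil$, and define the planner by backward recursion on $t$. At $(t,s)$, for each joint action $a$, it simulates $n_t$ independent trajectories that begin with $a$ and then follow the planner. It averages their payoffs to get $\hat q_a$, and announces a Nash equilibrium of $\hat q$.

If $c_t$ is the cost of simulating one trajectory from period $t$, then $c_H=0$ and $1+c_t\le(Kn_t+2)(1+c_{t+1})$. This gives the stated cost.

Let $Q_t(s,a)$ be player $i$'s expected $G_t$ when play begins with $a$ and then follows the planner. Extend it linearly to mixed profiles. The estimate $\hat q_{a,i}$ is unbiased for it, with variance at most $H^2/(4n_t)$. The planner's value at $(t,s)$ is $\mathbb EQ_t(s,x_t)$. Telescoping these values along a deviating trajectory, player $i$ gains
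$$\sum_t\gamma^t\,\mathbb E\big[Q_t(s_t,a_t)-Q_t(s_t,x_t)\big]\le\sum_t2\gamma^t\,\mathbb E\max_a|\hat q_{a,i}-Q_t(s_t,a)|\le\sum_t\gamma^tH\sqrt{K/n_t}\le\varepsilon .$$
The first inequality uses that $x_t$ is an equilibrium of $\hat q$. ∎

### B.3 Proof of Theorem 6

Use the guessing game with zero offsets and all biases equal to $\rho=8\sqrt{R\varepsilon/\gamma}\le1/2$. Let $\bar\sigma_z$ be the average sign of the children of $z$, with $\bar\sigma_z=\rho\sigma_z$ at a leaf. By Hoeffding's inequality, $\sigma_z\bar\sigma_z\ge\rho/2$ at all nodes except with probability at most $M^he^{-M\rho^2/8}$. Take $M$ large enough that this is at most $0.1$, and fix signs for which the inequalities hold.

Let $z_t$ be the node visited in period $t$ and write $\sigma_t=\sigma_{z_t}$. Put $a_h=\sigma_h=\xi$. Up to a constant, the payoff $G_t$ of the player who moves at $t$ is
$$\frac\gamma2\sum_{\substack{u=t,\,t+2,\,\dots\\ u<h}}\gamma^{u-t}a_ua_{u+1}.\tag{12}$$

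Let $\eta=\rho/(8R)$. We show by backward induction that, after any history, a mover who follows at period $t$ has $\mathbb E|a_t-\sigma_t|\le\eta$, conditionally on the history up to arrival at $s_t$.

Suppose this holds in all later periods. Condition on $\mathcal F_t$ and on $a_t=a$, and let everyone follow afterwards. In (12), replace $a_u$ by $\sigma_u$ for all $u>t$. Each product changes in mean by at most $2\eta$, so the total changes in mean by at most $\gamma\eta R$.

The law of the future signs $\sigma_u$ does not depend on $a$. After the replacement, the only term that depends on $a$ has mean $\gamma a\bar\sigma_{z_t}/2$. The action $\sigma_t$ is therefore better than $-\sigma_t$ by at least
$$\gamma\big(\sigma_t\bar\sigma_{z_t}-2\eta R\big)\ge\gamma\rho/4 .$$
The mover could play $\sigma_t$ once and then follow. Perfection thus forces $\mathbb P(a_t\ne\sigma_t)\le4\varepsilon/(\gamma\rho)$. This gives $\mathbb E|a_t-\sigma_t|\le8\varepsilon/(\gamma\rho)=\eta$, which completes the induction.

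For either root sign, an action drawn from the first announcement equals that sign with probability at least $0.9(1-\eta/2)\ge3/4$. That announcement uses at most $N$ calls. Lemma 7 gives
$$N\ge\tfrac12(8\rho^2)^{-h}=\tfrac12\big(\gamma/(512R\varepsilon)\big)^h.\qquad∎$$
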